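# Nearly Matching Complexity Bounds for Gradient–Newton Combinations with an Angle Test on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method is often globalized by mixing its direction with the anti-gradient until the cosine of the angle between the mixture and the anti-gradient is at least $\delta$. We determine what this safeguard costs on strongly convex quadratics of condition number at most $\kappa$ and unrestricted dimension. In the worst case, every choice of weights and Armijo step lengths needs $\Omega(\delta\sqrt\kappa)$ iterations to reduce the optimality gap fourfold, for a fixed Armijo constant. This remains true with Quasi-Newton directions started from a scalar matrix. For $\delta\le2/5$ the order is optimal: some $1+8\delta\sqrt\kappa$ or fewer Armijo steps reach the exact minimizer. Up to logarithms, the same order is attainable under the Wolfe–Powell rule with $\rho\le3/8$ and $\sigma\ge5/6$. Both upper bounds are existence results that use spectral information.

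**Keywords:** Unconstrained optimization; Gradient method; Newton method; Angle test; Wolfe–Powell rule; Lower complexity bounds

**AMS Subject Classifications:** 90C53; 90C60; 65K05

## 1. Introduction

We study descent methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has gradient $g$ and Hessian $H$. At an iterate $x_k$, let $d_{1,k}=-g_k$ be the anti-gradient and $d_{2,k}=-H_k^{-1}g_k$ the Newton direction. A combined method takes a step $s_k=x_{k+1}-x_k$ along

$$d(\xi_k)=(1-\xi_k)d_{1,k}+\xi_kd_{2,k},\qquad 0\le\xi_k\le1. \tag{2}$$

To secure global convergence, it requires the angle test

$$-g_k^Ts_k\ge\delta\|g_k\|\|s_k\|,\qquad 0<\delta<1. \tag{3}$$

Shi [11] developed such methods with Newton and Quasi-Newton directions. Taheri, Mammadov and Seifollahi [13] tied the weight to the latest decrease of $f$ in their Algorithms CGN and CGQN. Di Serafino et al. [4] rescaled the gradient component and characterized the admissible weights. The fast local rates in [4, 13] are proved under assumptions that make the second direction eventually pass (3) by itself. They leave open what a better choice of weights and step lengths could achieve while the test is active.

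The lower bounds known to us do not answer this question. Those of Nesterov [8], Carmon et al. [2] and Tupitsa [14] allow gradients or Hessian–vector products, but no Newton directions. Cartis et al. [3] treat Newton-type methods on nonconvex functions. Uschmajew and Vandereycken [15] analyse the worst direction satisfying an angle condition, whereas we ask about the best one.

In this paper we answer the question for strongly convex quadratics of condition number at most $\kappa$, which the Newton method alone solves in one step.

- In high dimension, no choice of weights and Armijo steps beats $\delta\sqrt\kappa$ iterations, up to a factor depending on the Armijo constant (Theorem 4.2). If the steps need only be monotone, at most a logarithmic factor is gained (Theorem 4.3).
- For $\delta\le2/5$, Armijo steps attain this order (Theorem 5.2). Wolfe–Powell steps attain it up to logarithms, for a range of parameters containing those of [13] (Theorem 6.4).

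The upper bounds use only gradient steps and one final Newton step. Thus mixing the two directions is essentially no better, in the worst case, than switching between them.

The Wolfe–Powell case is the hardest. Young [16] and Gonzaga [6] accelerated the gradient method by Chebyshev step lengths, which need not pass a line search test. Raydan and Svaiter [9] observed numerically that relaxing the exact step speeds the method up. We prove that steps between $1/6$ and $5/4$ times the exact step suffice for the Chebyshev rate, up to logarithms (Corollary 6.5). We know of no earlier bound of this kind.

Section 2 fixes notation, and Section 3 describes the methods covered. Section 4 proves the lower bounds. Sections 5 and 6 prove the upper bounds, and Section 7 concludes.

## 2. Preliminaries

After a translation and a rescaling of $f$, we may assume that

$$f(x)=\tfrac12x^TAx,\qquad A=A^T,\qquad I\preceq A\preceq\kappa I,\qquad\kappa\ge3. \tag{4}$$

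Then $g_k=Ax_k$ and $d_{2,k}=-x_k$. For $0<\rho<1/2$ and $\rho<\sigma<1$, the Wolfe–Powell rule consists of the Armijo condition and the curvature condition:

$$f(x_{k+1})\le f(x_k)+\rho g_k^Ts_k, \tag{5}$$

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k. \tag{6}$$

Steps are always nonzero. The *relaxation factor* $\omega=s^TAs/(-g^Ts)$ is the ratio of a step to the exact line search step. Conditions (5) and (6) say that $\omega\le2(1-\rho)$ and $\omega\ge1-\sigma$.

The *spectral measure* $\nu$ of a gradient $g$ assigns to each eigenvalue of $A$ the squared norm of the corresponding component of $g$. Its mass is $\|g\|^2$, and its mean $\bar\lambda$ is the reciprocal of the exact (Cauchy) step length along $-g$. A gradient step of length $1/\theta$ is called a step with *root* $\theta$. It multiplies $\nu$ by $(1-\lambda/\theta)^2$ and has $\omega=\bar\lambda/\theta$.

The letter $C$ denotes absolute constants. We use two classical results, from [12] and [10] respectively.

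**Theorem 2.1:** *Let a finite positive measure on $[1,\kappa]$ have at least $k$ points in its support. Its orthogonal polynomial of degree $k$ has $k$ simple zeros in $[1,\kappa]$. They are the nodes of a quadrature rule with positive weights that is exact up to degree $2k-1$.*

**Theorem 2.2:** *If a polynomial $p$ of degree at most $k$ satisfies $|p|\le1$ on $[0,4]$, then $|p(\lambda)|\le T_k(\lambda/2-1)\le\lambda^k$ for $\lambda\ge4$, where $T_k$ is the Chebyshev polynomial.*

## 3. The Combined Methods

**Algorithm 1: A General Combined Method**

*Initialization.* Take $x_0\in\mathbb R^n$ and put $k:=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Choose any $\xi_k\in[0,1]$ and $\alpha_k>0$ for which $s_k=\alpha_kd(\xi_k)$ satisfies (3) and (5).

*Step 3.* Put $x_{k+1}:=x_k+s_k$, increase $k$ by one and return to Step 1.

The choices may depend on the whole history and on $A$ itself. Algorithm CGN with Step 9.2 of [13] is an instance. The variant with Step 9.1 does not move along the tested direction and is not covered.

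Our first lower bound allows the more general steps

$$s_k\in\operatorname{span}\{d_{1,j},d_{2,j}:j\le k\}. \tag{7}$$

These include momentum and conjugate gradient directions. They also include the steps of CGQN when $B_0$ is a multiple of $I$, since the BFGS direction is then a combination of gradients and earlier steps.

The weight rule of [13] can be much slower than the bounds we shall prove.

**Example 3.1:** Let $\delta\le2/5$, $\rho\le3/8$ and $\sigma\ge5/6$, and take $\vartheta=1.1$ as in [13]. Put $G=2/\delta$, $A=\operatorname{diag}(1,\kappa)$, $x=t(1,\pm G/\kappa)$ and $w=(1-\xi)G^2$. As $\kappa\to\infty$, the cosine between $d(\xi)$ and $-g$ tends to

$$\frac{1+w}{\sqrt{(1+G^2)(1+w^2/G^2)}}.$$

The cosine increases with $w$. For large $\kappa$, the test therefore fails when $w\le1$ and holds when $w\ge3/2$. For small $t$, the loop in Steps 7–8 of [13] starts with $w<1$ and multiplies $w$ by at most $\vartheta$ per round. It thus ends with $1<w\le1.65$.

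The step length $\alpha=2/(2+(1-\xi)(\kappa-1))$ leads to $(1-\alpha)t(1,\mp G/\kappa)$. Its relaxation factor is

$$\frac{\alpha^2+(2-\alpha)^2G^2/\kappa}{\alpha+(2-\alpha)G^2/\kappa}=\frac{2w}{1+w}+o(1),$$

so (5) and (6) hold and the argument repeats. Since $\alpha\le8/(\delta^2\kappa)$, this run of CGN needs $\Omega(\delta^2\kappa)$ iterations for each fourfold reduction of $f$.

## 4. Lower Bounds

We adjoin one slow coordinate to the chain used in [2, Lemma 1], which is a variant of the chain in [8].

Put $\gamma=(\kappa-1)/4$, and let $m\ge2$ be an integer with $m^2\le\gamma$. Define the symmetric $m\times m$ matrix $T$ by

$$y^TTy=\frac{y_1^2}{m}+\sum_{i=1}^{m-1}(y_{i+1}-y_i)^2.$$

Then $0\preceq T\preceq4I$ and $T\mathbf 1=e_1/m$. Write the points of $\mathbb R^{m+1}$ as $x=(t,y)$, and set

$$A=\operatorname{diag}(1,\ I+\gamma T),\qquad x_0=(1,\beta\mathbf 1),\qquad\beta=\sqrt{m/\gamma}. \tag{8}$$

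This problem has the form (4), and $f(x_0)=1+m^2/(2\gamma)\le3/2$. We denote the iterates by $x_k=(t_k,y^{(k)})$.

**Lemma 4.1:** *On problem (8), every sequence satisfying (7) has*

$$\|g_k\|\ge\frac{\sqrt\gamma}{2m}\,|t_k|\qquad(k<m).$$

**Proof:** Let $V_k=\{(t,y):y_i=\beta t\text{ for }i>k\}$. These subspaces increase with $k$, and $x_0\in V_0$. Since $T$ is tridiagonal and $T\mathbf 1=e_1/m$, we have $AV_k\subset V_{k+1}$. The Newton direction is $-x_k$, so induction gives $x_k\in V_k$.

The vector $w$ with $w_i=m+i-1$ satisfies $Tw=e_m$ and $\|w\|\le2m^{3/2}$. For $k<m$ it follows that $\beta t_k=w^TTy^{(k)}$. Hence

$$\|g_k\|\ge\gamma\|Ty^{(k)}\|\ge\frac{\gamma\beta|t_k|}{2m^{3/2}},$$

which is the claim. □

**Theorem 4.2:** *Let $2\le m\le\rho\delta\sqrt\kappa/50$. On problem (8), every sequence satisfying (3), (5) and (7) has $f(x_m)\ge f(x_0)/4$.*

**Proof:** The hypothesis implies $m\le\rho\delta\sqrt\gamma/24$. For $k<m$, conditions (3) and (5) and Lemma 4.1 give

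$$f(x_k)-f(x_{k+1})\ge\frac{\rho\delta\sqrt\gamma}{2m}|t_k|\,|t_k-t_{k+1}|\ge6(t_k^2-t_{k+1}^2).$$

Summing yields $6(1-t_m^2)\le3/2$. Therefore $f(x_m)\ge t_m^2/2\ge3/8\ge f(x_0)/4$. □

The constant $\rho$ is small in practice. For methods that use only the two current directions, it can be replaced by a logarithmic factor.

**Theorem 4.3:** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$ and $m\log m\le c_0\delta\sqrt\kappa$. On problem (8), suppose that each step lies in $\operatorname{span}\{d_{1,k},d_{2,k}\}$, satisfies (3) and does not increase $f$. Then $f(x_m)\ge f(x_0)/4$.*

**Proof:** It suffices to show that $t_k\ge0.9$ for all $k\le m$. Assume this for $t_0,\dots,t_k$, where $k<m$.

**1.** We first bound each step by its gradient coefficient. Let $j\le k$. Lemma 4.1 gives $\|g_j\|\ge\sqrt\gamma/(3m)$. Monotonicity and the Cauchy–Schwarz inequality for $A$ give

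$$x_j^Tg_j\le3,\qquad 0<\pi_j:=-g_j^Ts_j\le6.$$

For small $c_0$ it follows that $x_j^Tg_j\le\frac\delta2\|x_j\|\|g_j\|$. Write $s_j=-a_jx_j-b_jg_j$. Then, by (3),

$$\big|\pi_j-b_j\|g_j\|^2\big|=|a_j|\,x_j^Tg_j\le\tfrac\delta2\|g_j\|\big(\|s_j\|+|b_j|\|g_j\|\big)\le\tfrac12\big(\pi_j+|b_j|\|g_j\|^2\big).$$

Thus $b_j>0$ and $\pi_j/3\le b_j\|g_j\|^2\le3\pi_j$. Using (3) again, we obtain

$$\delta^2\|s_j\|^2\le18b_j,\qquad\gamma b_j\le162m^2. \tag{9}$$

**2.** Next we show that few coefficients can be large. For $j<k$ put $r_j=\gamma b_jt_j/t_{j+1}$. This is comparable to $\gamma b_j$, because $t_j,t_{j+1}\in[0.9,\sqrt3]$. The iteration gives

$$y^{(k)}=\beta t_k\,p(T)\mathbf 1,\qquad p(\lambda)=\prod_{j<k}(1-r_j\lambda).$$

Since $\|Ty^{(k)}\|^2\le4(y^{(k)})^TTy^{(k)}\le12/\gamma$, we have $\|p(T)e_1\|\le4\sqrt m$.

For $1/m\le u\le1$, let $v$ satisfy $v_1=1$ and the first $m-1$ equations of $(T+u^2I)v=0$. The ratios $q_i=v_{i+1}/v_i$ obey

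$$q_1=1+1/m+u^2,\qquad q_i=2+u^2-1/q_{i-1}.$$

By induction they lie in $[1,1+2u]$, so $\|v\|\le\sqrt m\,e^{2mu}$. The last coordinate of $T^ie_1$ vanishes for $i\le m-2$, and $\deg p\le m-1$. Consequently

$$p(-u^2)=v^Tp(T)e_1\le4m\,e^{2mu}.$$

Taking logarithms and integrating, we get

$$\sum_{j<k}\int_{1/m}^1\frac{\log(1+r_ju^2)}{u^2}\,du\le Cm\log m.$$

If $1\le r_j\le Cm^2$, choose $u_0\in[1/m,1/2]$ comparable to $r_j^{-1/2}$. The interval $[u_0,2u_0]$ contributes at least a constant multiple of $\sqrt{r_j}$ to the $j$th integral. Fewer than $m$ indices have $r_j<1$. Hence $\sum_{j<k}\sqrt{r_j}\le Cm\log m$.

By (9), which also bounds the last step,

$$\sum_{j\le k}\|s_j\|\le\frac{Cm\log m}{\delta\sqrt\gamma}\le0.1$$

for small $c_0$. Thus $t_{k+1}\ge0.9$. □

**Remark 4.4:** Letting the threshold tend to zero does not remove the polynomial cost. Suppose that (3) is imposed with nonincreasing thresholds $\delta_k$ satisfying $\sum\delta_k^2=\infty$, the usual requirement in global convergence proofs. Then $\delta_m^2\ge1/(m\log^2m)$ for infinitely many $m$. Apply Theorem 4.2 with $\delta=\delta_m$ and $\kappa=(50/\rho)^2m^3\log^2m$. For fixed $\rho$, this gives the lower bound $\Omega(\kappa^{1/3}/\log^{2/3}\kappa)$ for arbitrarily large values of $\kappa$.

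**Remark 4.5:** The restriction (7) is essential. If the Newton direction fails (3), choose $\lambda>0$ so that $s=-(A+\lambda I)^{-1}g$ satisfies (3) with equality. This step has $\omega\le1$, so (5) holds. The new gradient is $g^+=-\lambda s$, and

$$\|g^+\|^2\le g^Tg^+=\delta\|g\|\|g^+\|.$$

Hence $f(x_k)\le\kappa\delta^{2k}f(x_0)$. Under the same conditions (3) and (5), with $\delta$ fixed, shifting the Hessian achieves a fourfold reduction in $O(\log\kappa)$ steps.

## 5. An Upper Bound under the Armijo Rule

For $x\ne0$ put

$$\mu_j=x^TA^jx,\qquad h=\mu_1/\mu_0\ge1,\qquad Q=\mu_0^2/\mu_1.$$

The Newton direction fails (3) exactly when $\mu_1^2<\delta^2\mu_0\mu_2$. We call such a point *blocked*. From any other point, the Newton step satisfies (3), (5) and (6) and reaches the minimizer. Note that

$$\kappa^{-3}\|g\|^2\le Q\le\|g\|^2. \tag{10}$$

**Lemma 5.1:** *Let $\delta\le2/5$ and let $x$ be blocked. The Cauchy step length at $x$ is less than $\delta^2$. A gradient step with $0<\omega\le5/4$ leads to a nonzero point and does not decrease $Q$.*

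**Proof:** The Cauchy step length is $\mu_2/\mu_3\le\mu_1/\mu_2<\delta^2\mu_0/\mu_1\le\delta^2$. For a step length $\alpha$, put $u=\alpha\mu_2/\mu_1$. The new moments satisfy

$$\mu_1^+=\mu_1\big(1-(2-\omega)u\big)\le\mu_1(1-\tfrac34u),\qquad\mu_0^+\ge\mu_0-2\alpha\mu_1\ge\mu_0(1-\tfrac38u).$$

The first inequality gives $u\le4/3$, so $\mu_0^+>0$. Finally, $(1-\frac38u)^2\ge1-\frac34u$. □

The next proof uses harmonic Ritz values as roots, shortest step first. This device comes from Fletcher [5].

**Theorem 5.2:** *Let $\delta\le2/5$. For every problem (4) and every $x_0$, some run of Algorithm 1 reaches the minimizer in at most $1+8\delta\sqrt\kappa$ steps.*

**Proof:** We first construct a cycle of at most $k$ gradient steps, all with $\omega\le1$, such that

$$\mu_2^{\rm end}\le\frac{\kappa}{4k^2}\,\mu_1^{\rm start}. \tag{11}$$

Let $\nu$ be the initial spectral measure. If it has at most $k$ atoms, use them as roots in decreasing order.

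Otherwise, let $p$ be the orthogonal polynomial of degree $k$ for $\lambda\,d\nu$, normalized by $p(0)=1$. Use its zeros $\theta_k>\dots>\theta_1$ in this order. Before the step with root $\theta_j$, the measure is $P^2\nu$, where $P=\prod_{i>j}(1-\lambda/\theta_i)$. Theorem 2.1 gives $\int(\lambda-\theta_j)P^2\lambda\,d\nu\le0$. Hence

$$\theta_j\ge\frac{\int\lambda^2P^2\,d\nu}{\int\lambda P^2\,d\nu}\ge\frac{\int\lambda P^2\,d\nu}{\int P^2\,d\nu},$$

so $\omega\le1$. By orthogonality, $p$ minimizes $\int p^2\,d\nu$ among polynomials of degree at most $k$ with value $1$ at $0$. The competitor

$$q(\kappa\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}$$

satisfies $\lambda q(\lambda)^2\le\kappa/(4k^2)$. Since $\int\lambda^{-1}d\nu=\mu_1^{\rm start}$, this proves (11).

Now run cycles $i=1,2,\dots$ with $k=2^{i+1}$, and stop at the first point that is not blocked. Let $h_i$ and $Q_i$ be the values after cycle $i$. If all points so far are blocked, the identities $\mu_1^2/\mu_0=h^3Q$ and $\mu_1=h^2Q$ give

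$$h_i^3Q_i\le\delta^2\kappa\,4^{-i-2}\,h_{i-1}^2Q_{i-1}.$$

Lemma 5.1 gives $Q_i\ge Q_{i-1}$, and $h_0<\delta^2\kappa$ because $x_0$ is blocked. By induction, $h_i\le\delta^2\kappa\,4^{-i}$.

Since $h\ge1$, cycle $i$ is started only if $2^{i-1}\le\delta\sqrt\kappa$. The total number of gradient steps is therefore at most $8\delta\sqrt\kappa$. One Newton step finishes the run. □

## 6. An Upper Bound under the Wolfe–Powell Rule

The preceding steps may be far too short for (6). We therefore keep half of the spectral mass in a narrow peak, which makes short steps admissible. The peak is suppressed just before each long step and restored afterwards. Call a gradient step *moderate* if $1/6\le\omega\le5/4$.

We group the steps in threes using the Chebyshev cubic

$$Y(\lambda)=\lambda(\lambda-3)^2,$$

which maps $[0,4]$ onto itself. Grouping roots by composition of Chebyshev polynomials goes back to Lebedev and Finogenov [7], who used it for numerical stability.

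For $0<y\le4$, the equation $Y=y$ has roots $\theta_1\in(3,4]$, $\theta_2\in(0,1]$ and $\theta_3\in[1,3)$. The *triple of level $y$* consists of the steps with these roots, in this order. It multiplies the spectral measure by $(1-Y/y)^2$. Note that

$$y/9\le\theta_2\le y/4,\qquad0<\theta_1-3\le\sqrt y. \tag{12}$$

**Lemma 6.1:** *For every sufficiently small absolute constant $\varepsilon_0>0$ the following holds. If the spectral measure, normalized to mass one, satisfies*

$$\big|\nu[0,1]-\tfrac12\big|\le\varepsilon_0,\qquad\int(Y/y)^5\,d\nu\le\varepsilon_0,$$

*then the three steps of the triple of level $y$ are moderate.*

**Proof:** Put

$$W_1=1,\qquad W_2=(1-\lambda/\theta_1)^2,\qquad W_3=yW_2(1-\lambda/\theta_2)^2.$$

The relaxation factors are $\omega_i=\int(\lambda/\theta_i)W_i\,d\nu\big/\int W_i\,d\nu$.

First take the measure with mass $1/2$ at each of $0$ and $3$. We have $(1-3/\theta_i)^2=y/\theta_i^3$ and $\prod_i(1-3/\theta_i)=1$. All three denominators are therefore at least $1/2$. With $r=(1-3/\theta_1)^2\le1/16$, we find

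$$\omega_1=\frac3{2\theta_1},\qquad\omega_2=\frac{3(3-\theta_2)^2}{(1+r)\theta_1^3},\qquad\omega_3=\frac{3\theta_3}{\theta_3^2+(3-\theta_3)^2}.$$

All three lie in $[3/17,(1+\sqrt2)/2]$, which is interior to $[1/6,5/4]$.

For general $\nu$, substitute $\lambda=yt$ on $[0,1]$ and $\lambda=3+\sqrt y\,t$ on $(1,\infty)$. By (12), the six integrands become polynomials in $t$ of degree at most five, with coefficients bounded independently of $y$. With $Z=Y/y$, we have $|t|\le Z$ in the first case and $t^2\le Z$ in the second. Each integrand thus differs from its value at $0$, respectively $3$, by at most $C(Z^{1/2}+Z^5)$. The six integrals change by $O(\varepsilon_0^{1/10})$, which proves the claim. □

**Lemma 6.2:** *For integers $K\ge j\ge3$, put $y_i=4i^2/K^2$ and*

$$P_j(Y)=(1-Y/4)^K\prod_{i=j+1}^K(1-Y/y_i).$$

*On $[0,4]$ we have $|P_j|\le1$ and $(Y/y_j)^5P_j^2\le Cj^{-5}$.*

**Proof:** Write $Y=4z^2/K^2$ with $0\le z\le K$. For $i>K$ we have $1-z^2/i^2\ge(1-z^2/K^2)^{K^2/i^2}$. Since $\sum_{i>K}K^2/i^2\le K$, it follows that

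$$|P_j|\le\prod_{i>j}|1-z^2/i^2|.$$

For $z\le j+1$ this is at most $e^{-z^2/(j+1)}$. For $z\ge j+1$, the product formula for the sine bounds it by

$$\prod_{i\le j}\Big(\frac{z^2}{i^2}-1\Big)^{-1}\le\Big(\frac{j+1}z\Big)^{2j}\binom{2j+1}j^{-1}\le2^{-j}\Big(\frac{j+1}z\Big)^{2j}.$$

Both claims follow, because $Y/y_j=z^2/j^2$. □

**Proposition 6.3:** *Let $0<\tau\le2$ and $\ell=\log\kappa$. For every problem (4) and every $x_0\ne0$, some sequence of at most $C(\sqrt{\tau\kappa}+\ell^4)\ell^2$ moderate steps reaches a point where either the Cauchy step length is at least $\tau$, or $\|g\|^2<\kappa^{-3}\|g_0\|^2$.*

**Proof:** For bounded $\kappa$, a bounded number of Cauchy steps suffices. Assume therefore that $\kappa$ is large. All $o(1)$ terms are uniform as $\kappa\to\infty$.

We stop as soon as either conclusion holds. Until then, since $f$ decreases,

$$\kappa^{-3}\|g_0\|^2\le\|g\|^2\le\kappa\|g_0\|^2. \tag{13}$$

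Fix a small $\varepsilon_0$, and then $j_0\ge3$ so that the last bound in Lemma 6.2 is at most $\varepsilon_0/2$ for $j\ge j_0$. Set

$$K=\lceil2j_0\sqrt{\tau\kappa}+\ell^4\rceil,\qquad R=\lceil14\ell/\varepsilon_0\rceil,\qquad N=90RK\ge\ell^5.$$

**1. Forming two clusters.** This part is a quantitative form of Akaike's analysis [1]. Consider the sequence of Cauchy steps from $x_0$, with gradients $g_i$ and roots $a_i$. If it meets a stopping condition within $CN\ell$ steps, we are done. Otherwise put

$$u_i=(-1)^ig_i/\|g_i\|,\qquad b_i=a_i\|g_{i+1}\|/\|g_i\|.$$

Then $(A-a_iI)u_i=b_iu_{i+1}$ and $u_i^Tu_{i+1}=0$. Hence

$$u_i^Tu_{i+2}=\frac{b_i}{b_{i+1}},\qquad u_i^TAu_{i+1}=b_i,\qquad u_i^TAu_{i+2}=\frac{a_ib_i}{b_{i+1}}.$$

By the Cauchy–Schwarz inequality, the three numbers

$$\frac{b_{i+1}}{b_i},\qquad\frac{a_ia_{i+1}}{b_i^2},\qquad\frac{a_{i+2}b_{i+1}^2}{a_ib_i^2}$$

are at least one. Let $E_i$ be the sum of their logarithms. These sums telescope, and (13) gives $\sum E_i=O(\ell)$. So among the first $O(N\ell)$ indices there is a block of $2N$ consecutive ones with $\sum E_i\le10^{-3}$.

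Since $|\log(a_{i+2}/a_i)|\le2E_i$, the roots of each parity vary by a factor of at most $1.01$ on this block. One parity thus has $a_i\ge a_{i+1}/2$ throughout. Choose an index $i$ of that parity in the first half of the block with $E_i\le1/N$. Perform the Cauchy steps only up to this index.

Rescale the spectral axis so that $a_i+a_{i+1}=1$; relaxation factors are unaffected. Write $a=a_i\ge1/3$ and $a'=1-a\ge1/(2\kappa)$. Let $\nu$ be the normalized spectral measure of $g_i$.

Both $\|g_{i+2}\|/\|g_i\|$ and $u_i^Tu_{i+2}$ equal $1+O(1/N)$. Thus $\|g_{i+2}-g_i\|^2=O(\|g_i\|^2/N)$, which says that

$$\int\lambda^2(\lambda-1)^2\,d\nu=O(a'^2/N). \tag{14}$$

The next $N$ Cauchy steps, which we do not perform, bound the tail of $\nu$. Their roots come in pairs with sum at most $1.01$. For $\lambda\ge1.1$, each pair multiplies the corresponding gradient component by at least $(2\lambda/1.01-1)^2\ge\lambda^2$. Descent steps increase $\|g\|^2$ by a total factor of at most $\kappa$, so

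$$\int_{\lambda\ge1.1}\lambda^{2N}\,d\nu\le\kappa. \tag{15}$$

**2. Balancing the clusters.** Let $\chi$ be the indicator of $\lambda>1/3$. By (14), $\|\lambda-\chi\|_{L^2(\nu)}=O(a'N^{-1/2})$. The mean of $\nu$ is $a$, so the sets $\chi=1$ and $\chi=0$ have masses $a(1+o(1))$ and $a'(1+o(1))$.

Take the step with root $1/(1+\sqrt{a'/a})$. It is moderate, since

$$\omega=a+\sqrt{aa'}\in[1/3,(1+\sqrt2)/2].$$

Up to $O(|\lambda-\chi|)$, its multiplier is $-\sqrt{a'/a}$ on the first set and $1$ on the second. Both sets therefore acquire mass $a'(1+o(1))$. After renormalization, (14) and (15) give

$$\int_{\lambda\le2}|\lambda-\chi|\,d\nu=O(N^{-1/2}),\qquad\int_{\lambda\ge1.1}\lambda^{2N-2}\,d\nu=O(\kappa^2).$$

At least one third of the mass lies within $O(N^{-1/2})$ of $1$. Hence some interval of length $1/(2\kappa)$, centred at a point $1+O(N^{-1/2})$, has mass at least $\kappa^{-2}$. Rescale the axis again so that this centre becomes $3$. The new unit is at most $\kappa$ original units.

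Put $J=[3-1/\kappa,3+1/\kappa]$, $M_-=\nu[0,1]$ and $M_+=\nu(1,4]$. We now have

$$M_\pm=\tfrac12+o(1),\quad\int_{[0,4]}Y\,d\nu=O(N^{-1/2}),\quad\nu(J)\ge\kappa^{-2},\quad\int_{\lambda>4}\lambda^{N/6}\,d\nu\le\kappa^{-10}. \tag{16}$$

For the last bound, a point with new coordinate $\lambda>4$ had a previous coordinate $\lambda'\ge1.3$, with $\lambda\le\lambda'^6$. The integral is thus $O(\kappa^2\,1.3^{-N})$.

From now on, $\nu$ and $M_\pm$ denote current values without renormalization. By (13), the total mass stays at least $\kappa^{-4}$.

**3. The schedule.** First perform $\lceil\ell^2\rceil$ triples of level $4$. Then perform at most $R$ rounds, each consisting of a sweep and a correction.

- A *sweep* consists of $K$ triples of level $4$, followed by the triples of levels $y_K,y_{K-1},\dots,y_{j_0}$. Interrupt it after any triple that leaves $M_-$ or $M_+$ below $1-\varepsilon_0$ times its value at the start of the sweep.
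- A *correction* is one step with root $3/(1+\sqrt{M_-/M_+})$.

We show by induction that all steps are moderate, all correction roots lie in $[1,2]$, and each sweep starts with $M_-/M_+=1+o(1)$.

A sweep of moderate steps is never completed. Indeed, by (12), the middle step at level $y_{j_0}$ has length at least $K^2/(j_0^2\kappa)\ge4\tau$ in the original units. The Cauchy step length there exceeds $\tau$, so we stop.

**4. All steps are moderate.** By Lemma 6.2, the polynomial of each partial sweep is bounded by one on $[0,4]$. So is that of the preliminary triples. A correction factor is bounded by $3$ on $[0,4]$ and by $\lambda$ beyond. The total degree is at most $7RK$, and $14RK+15\le N/6$. Theorem 2.2 and (16) therefore give

$$\int_{\lambda>4}\lambda^{15}\,d\nu\le\kappa^{-10}$$

before and after every completed triple or correction. All levels satisfy $1/y\le K^2=O(\kappa)$. Hence the region $\lambda>4$ contributes $o(1)$ to the normalized quantities in Lemma 6.1 and to those used for corrections.

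By (16), the preliminary triples remove mass $O(\ell^2N^{-1/2})=o(1)$ from $[0,4]$. They satisfy Lemma 6.1 and preserve the balance. From then on, between triples, the set $\{\lambda\le4:Y\ge\ell^{-1/2}\}$ has mass at most

$$9^R\exp(-\ell^{3/2}/2)=o(\kappa^{-4}). \tag{17}$$

So all but an $o(1)$ fraction of the mass stays within $o(1)$ of $\{0,3\}$.

Before each triple of a sweep, both $M_\pm$ lie between $1-\varepsilon_0$ and $1$ times their starting values. This gives the first hypothesis of Lemma 6.1. The second follows from (17) for the first $K$ triples, and from Lemma 6.2 for the others. These triples are therefore moderate.

Since $(1-Y/y)^2\ge1-2Y/y$, one triple reduces either mass by a fraction $O(\varepsilon_0^{1/5})$ at most. At an interruption we thus have $M_-/M_+=1+O(\varepsilon_0^{1/5})$. By (17), the correction has root $3/2+O(\varepsilon_0^{1/5})$ and relax factor $\omega=1+O(\varepsilon_0^{1/5})$, as required.

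The correction multiplies $M_-$ by $1+o(1)$. It multiplies both $M_+$ and $\nu(J)$ by $(M_-/M_+)(1+o(1))$. This restores the balance and completes the induction.

**5. The run stops within $R$ rounds.** Consider

$$\Pi=M_-M_+/\nu(J).$$

On $J$ we have $Y\le4\kappa^{-2}$. The sum of the reciprocal levels in a sweep is $O(K^2)=O(\kappa)$. Thus a sweep multiplies $\nu(J)$ by $1-o(1)$, and so do the preliminary triples.

An interrupted sweep multiplies $M_-M_+$ by at most $1-\varepsilon_0$, and a correction multiplies $\Pi$ by $1+o(1)$. Each round therefore multiplies $\Pi$ by at most $1-\varepsilon_0/2$.

Before the first round, $\Pi\le\kappa^2$. After $R$ rounds we would have $\Pi\le\kappa^{-5}$, contradicting $\Pi\ge M_-\ge\kappa^{-4}/3$. So the run stops, after $O(N\ell)=O(K\ell^2)$ steps in all. □

**Theorem 6.4:** *Let $\delta\le2/5$, $\rho\le3/8$ and $\sigma\ge5/6$. For every problem (4) and every $x_0$, some run of Algorithm 1 that also satisfies (6) reaches the minimizer in*

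$$O\big(\delta\sqrt\kappa\,\log^2\kappa+\log^6\kappa\big)$$

*steps. The implied constant is absolute.*

**Proof:** Moderate steps satisfy (3), (5) and (6). Apply Proposition 6.3 with $\tau=\delta^2$. If all points of the resulting sequence were blocked, Lemma 5.1 and (10) would exclude both of its conclusions. Follow the sequence to its first point that is not blocked, and take the Newton step there. □

**Corollary 6.5:** *For every problem (4), every $x_0$ and every $0<\varepsilon<1$, some sequence of $O(\sqrt\kappa\log\kappa\,\log(\kappa/\varepsilon))$ moderate gradient steps achieves $\|g\|\le\varepsilon\|g_0\|$.*

**Proof:** The Cauchy step length never exceeds one. Apply Proposition 6.3 repeatedly with $\tau=2$. Each application takes $O(\sqrt\kappa\log^2\kappa)$ steps and multiplies $\|g\|^2$ by less than $\kappa^{-3}$. □

## 7. Conclusion

On strongly convex quadratics of unrestricted dimension, with $\delta\le2/5$ and a fixed Armijo constant, the best possible worst-case iteration count of Algorithm 1 is $\Theta(1+\delta\sqrt\kappa)$. The order is the same for a fourfold reduction of the gap as for an exact solution. Adding the curvature condition, with $\rho\le3/8$ and $\sigma\ge5/6$, changes it by logarithmic factors at most.

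This range includes the values $\delta=\rho=10^{-3}$ and $\sigma=0.9$ of [13], although for such $\delta$ the bounds matter only at very large condition numbers. The $\delta^2\kappa$ behaviour of Example 3.1 can thus be improved by about a square root, and no further, through weights and step lengths.

Our upper bounds use spectral information and are not proposed as practical algorithms. We have not determined whether the logarithms in Theorems 4.3 and 6.4 are necessary.
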